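# The Critical Gap and the Exact Minimax Risk of Many-Class Learning with Local Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local label differential privacy (DP) randomizes each training label and leaves the features public. The vector approximation method of Zhao et al. releases $K$ noisy bits per label, and it predicts the Bayes class wherever the two largest class probabilities are far enough apart. In this paper, we determine how far this method can be improved, including the leading constants. We consider $\beta$-Hölder class probabilities on a cube with $\beta\le1$, a known continuous positive feature density, a fixed $\epsilon$, and $N$ labels that are each queried once, as $K\to\infty$ with $\ln K=o(N)$. We obtain closed forms for the smallest gap that permits a correct prediction and for the minimax excess risk. Both depend on the privacy mechanism only through an effective sample size $NJ$. For the reports of vector approximation, $J=4\sinh^2(\epsilon/4)$. For the best mechanisms that act independently on the samples, $J=\sinh^2(\epsilon/2)$. For the best sequential protocol, $J=\frac14\sinh^2\epsilon$ if $\epsilon\le\ln3$, and $J=(1-e^{-\epsilon})^2(\sqrt{1+e^\epsilon}-1)^2$ otherwise. Two stages attain the last value. The critical gap also has two phase transitions as $K$ grows polynomially in $N$.

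## 1 Introduction

In many learning tasks only the labels are sensitive. Local label DP protects them by randomizing each label before the learner sees it [3]. The main difficulty is the number of classes $K$, since randomized response loses almost all of its signal when $K$ is large.

Zhao et al. [1] address this difficulty by *vector approximation*. They encode each label by the RAPPOR mechanism [5], regress the resulting bits on the features, and predict the largest coordinate. Their Theorem 2 shows that the prediction at $x$ is Bayes optimal if the gap between the two largest class probabilities exceeds twice a rescaled estimation error. For nearest neighbors and Lipschitz class probabilities, their bound on this error grows like $\sqrt{\ln K}$. They suggest that asymmetric flipping might do better, and they argue that multi-stage methods use their early samples inefficiently.

In this paper, we ask how small the gap can be, how small the risk can be, and how much a better mechanism can gain. Suppose that the class probabilities are $\beta$-Hölder with constant $L$ on $[0,1]^d$, with $\beta\le1$, and that the feature density $f$ is known, continuous and positive. Fix $\epsilon$, and let $K\to\infty$ with $\ln K=o(N)$. All three answers are expressed through

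$$
a(x)=\left(\frac{(\beta+d)(2\beta+d)L^{d/\beta}}{\beta^2v_d}\cdot\frac{\ln K}{NJf(x)}\right)^{\kappa},\qquad \kappa=\frac{\beta}{2\beta+d},
\tag{1}
$$

in which $v_d$ is the volume of the unit ball and $J$ depends on which mechanisms are allowed.

Under these assumptions, our contributions are the following.

- We find the critical gap (Theorem 1). For $K=N^p$, it is asymptotic to $2^{1-2\kappa}a(x)$ if $p\le\kappa$ and to $a(x)$ if $p\ge2^{d/\beta}\kappa$, with an explicit interpolation in between.
- We show that the minimax excess risk is $(1+o(1))\int af$ (Theorem 2). This can be smaller than the integral of the worst-case pointwise risk. It is attained by shifting the decision regions of a kernel rule at random.
- We compute $J$ for vector approximation, for the best one-shot mechanisms without a common seed, and for the best sequential protocol. Asymmetric flipping divides the required sample size by $\cosh^2(\epsilon/4)$. A first stage with $o(N)$ samples gains a further factor between $1$ and $4$, and additional stages gain nothing at leading order.

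## 2 Related Work

**Local label DP.** Two earlier methods are compared with vector approximation in [1].

*1) RRWithPrior [3].* This method uses earlier stages to shortlist labels and then applies randomized response to the shortlist. We borrow the idea of a shortlist, but we use a different mechanism and choose a shortlist of *small* total probability.

*2) ALIBI [4].* This method adds Laplace noise to the one-hot label. Our theorems also give the best possible performance on its reports.

**Minimax analysis.** The closest work is [2]. Without a margin condition and for fixed $\epsilon$, it gives a lower bound of order $N^{-\kappa}$, proved with two classes, and an upper bound of order $(\ln K/N)^\kappa$. It also treats margin conditions, which we do not. Rates for convex optimization under local label DP are determined up to constants in [10].

**Frequency estimation.** Without features, the order $\sqrt{\ln K/N}$ is known for heavy hitters and $\ell_\infty$ estimation [8, 9]. The quantity $\sinh^2(\epsilon/2)$ appears in the variance of optimized unary encoding [6] and in the optimal risk of distribution estimation [7]. Our optimal one-shot mechanism is that of [6]. The power of interaction in other local problems is studied in [11].

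**Others.** The cone-shaped kernel and the form of (1) come from the theory of exact sup-norm constants [12, 13, 14], with $\ln K$ replacing the logarithm of the number of locations. Our first stage combines hashing, as in [8], with the idea behind median elimination [15]. Our lower bound follows the pattern of the strong converse in channel coding [16], with a reference law chosen as in Kemperman's description of capacity [17].

To our knowledge, the critical gap, the exact risk and the sequential value of $J$ do not appear in the earlier literature.

## 3 Preliminaries

### 3.1 Label DP

Fix $\epsilon>0$ and write $\omega=e^\epsilon$.

**Definition 1.** A mechanism is a family of laws $(Q_y)_{y\in[K]}$ on a standard Borel space. It is $\epsilon$-local label DP if $Q_y\le\omega Q_{y'}$ for all $y,y'$.

The samples $(X_i,Y_i)$, $i\le N$, are i.i.d. Each sample releases one report $Z_i$ through such a mechanism. The learner sees all features and reports, and may be randomized. We consider three settings.

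**(C) A fixed coordinatewise mechanism.** Fix laws $P_0\ne P_1$ such that $dP_1/dP_0$ takes values in an interval $[\ell,\omega\ell]$. The report has $K$ independent coordinates, with $Z(j)\sim P_1$ if $j=Y$ and $Z(j)\sim P_0$ otherwise. We put
$$J_C=\chi^2(P_1\Vert P_0).$$
Vector approximation uses $P_0=\mathrm{Ber}(q)$ and $P_1=\mathrm{Ber}(1-q)$ with $q=1/(1+\sqrt\omega)$, so $J_C=4\sinh^2(\epsilon/4)$. Laplace noise of scale $2/\epsilon$ gives $J_C=\frac23e^{\epsilon/2}+\frac13e^{-\epsilon}-1$.

**(O) One-shot protocols.** The mechanism of sample $i$ is any function of $(i,X_i)$ fixed in advance, and different samples are randomized independently. We put
$$J_O=\frac{(\omega-1)^2}{4\omega}=\sinh^2(\epsilon/2).$$
The coordinatewise mechanism with $P_0=\mathrm{Ber}(1/(1+\omega))$ and $P_1=\mathrm{Ber}(1/2)$ [6] has $J_C=J_O$. Hence the upper bounds for (O) follow from those for (C).

**(S) Sequential protocols.** The next unqueried sample and its mechanism may depend on all features, a public random seed, and all earlier reports. This setting includes multi-stage RRWithPrior. We put
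$$
J_S=\begin{cases}\frac14\sinh^2\epsilon,&\omega\le3,\\ (1-1/\omega)^2(\sqrt{1+\omega}-1)^2,&\omega\ge3.\end{cases}
$$

From now on, $J$ denotes the constant of the setting under discussion.

### 3.2 Classification Risk

Let $\eta_j(x)=\mathrm P(Y=j\mid X=x)$. Denote the largest and second largest entries of $\eta(x)$ by $\eta^*(x)$ and $\eta_s(x)$, and a Bayes class by $c^*(x)$.

**Assumption 1.** The parameters $d$, $\beta\in(0,1]$, $L>0$ and $\epsilon$ are fixed and known. The features have a fixed, known, continuous and positive density $f$ on $[0,1]^d$. The function $\eta$ belongs to the class $\mathcal H$ defined by $|\eta_j(x)-\eta_j(x')|\le L\|x-x'\|^\beta$ for all $j,x,x'$. Finally, $K\to\infty$ and $\ln K/N\to0$.

The minimax excess risk is
$$
\mathcal R_N=\inf\ \sup_{\eta\in\mathcal H}\ \mathbb E\int\big(\eta^*(x)-\eta_{c(x)}(x)\big)f(x)\,dx,
$$
in which $c$ is the learned classifier. The best success probability at $x_0$ under a gap $\gamma$ is
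$$
\mathcal P_N(x_0,\gamma)=\sup\ \inf_{\eta\in\mathcal H:\ \eta^*(x_0)-\eta_s(x_0)\ge\gamma}\mathrm P\big(c(x_0)=c^*(x_0)\big).
$$
In both definitions, the outer optimization is over all learners and all protocols of the setting.

### 3.3 Notations

We write $\wedge$ and $\vee$ for minimum and maximum, $e_j$ for the point mass at $j$, and $\mathbf u$ for the uniform law on $[K]$. Constants $C$ and implied constants do not depend on $N$, $K$ or $\eta$. Put
$$
\alpha=\Big(\frac{\ln K}N\Big)^\kappa,\qquad h=\alpha^{1/\beta},\qquad \sigma=(Nh^d)^{-1/2}=\frac{\alpha}{\sqrt{\ln K}},\qquad \tau=\Big(\alpha\vee\frac1{\ln K}\Big)^{1/4}.
$$
All four quantities tend to zero, $a(x)$ is of order $\alpha$, and $\sigma\le\alpha\tau^2$.

A *window at $t$* is a probability density $w$ on the cube that is supported within distance $r=C_1h$ of $t$ and bounded by $C_2h^{-d}$. The constants $C_1,C_2$ are large enough for all windows used below. The noise level of $w$ for $m$ classes is
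$$
\nu(w,m)=\Big(\frac{2\ln m}{NJf(t)}\int w^2\Big)^{1/2}.
$$

Define the cone $\psi_{A,L'}(u)=(A-L'\|u\|^\beta)_+$ and its normalization $w_{A,L'}=\psi_{A,L'}/\int\psi_{A,L'}$. Polar coordinates give
$$
\int\psi_{A,L'}=\frac{\beta v_d}{\beta+d}A(A/L')^{d/\beta},\qquad \int\psi_{A,L'}^2=2\kappa A\int\psi_{A,L'}.
$$
Thus $a(x)$ solves $NJf(x)\int\psi_{a,L}^2=2\ln K$. The same formulas give
$$
\int w_{A,L'}(u)\,L'\|u\|^\beta du=(1-2\kappa)A,
\tag{2}
$$
and, for the cone window centered at $t$,
$$
\nu(w_{A,L'},m)\le2\kappa A\quad\text{whenever}\quad NJf(t)\int\psi_{A,L'}^2\ge2\ln m.
\tag{3}
$$

## 4 The Proposed Method

Section 4.1 constructs the mechanism, and Section 4.2 turns its reports into local estimates.

### 4.1 Method Description

One inequality determines both the mechanism and the sequential lower bound. Put $m_+=1+\sqrt{J_S}$ and $m_-=(1-\sqrt{J_S})\vee(1/\omega)$.

**Lemma 1.** There is a $\lambda$ such that, for all $\ell\in[1/\omega,1]$ and $m\in[\ell,\omega\ell]$,
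$$
(m-\ell)(\omega\ell-m)\le J_S+\lambda(m-1).
\tag{4}
$$
Equality holds at $(\ell,m)=(1,m_+)$ and at $(\ell,m)=(1/\omega,m_-)$.

*Proof.* For fixed $m/\ell$, the left side minus the right side is convex in $\ell$. It therefore suffices to consider $\ell=1$ with $m=1+q$, and $\ell=1/\omega$ with $m=1-q$. Writing $\bar\omega=1-1/\omega$, the two claims become
$$
q(\omega-1-\lambda-q)\le J_S\quad(0\le q\le\omega-1),\qquad q(\bar\omega+\lambda-q)\le J_S\quad(0\le q\le\bar\omega).
$$

If $\omega\le3$, take $\lambda=(\omega-1)^2/(2\omega)\le\bar\omega$. Then $\omega-1-\lambda=\bar\omega+\lambda=\sinh\epsilon=2\sqrt{J_S}$. Both maxima equal $J_S$ and are attained at $q=\sqrt{J_S}\le\bar\omega$.

If $\omega\ge3$, take $\lambda=\bar\omega(\sqrt{1+\omega}-1)^2\ge\bar\omega$. Again $\omega-1-\lambda=2\sqrt{J_S}$, so the first maximum is $J_S$, at $q=\sqrt{J_S}$. The second function increases on $[0,\bar\omega]$ up to $\bar\omega\lambda=J_S$. Here $\sqrt{J_S}\ge\bar\omega$, so $m_-=1-\bar\omega$. ∎

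Choose $p_\pm>0$ with $p_++p_-=1$ and $p_+m_++p_-m_-=1$. Given a shortlist $S\subseteq[K]$, define a law $Q_\circ$ for the report $(b,(Z(j))_{j\in S})$ as follows.

1. Draw a sign $b\in\{+,-\}$ with probability $p_b$.
2. Given $b$, draw the $Z(j)$ independently with mean $m_b$. They take values in $\{1,\omega\}$ if $b=+$, and in $\{1/\omega,1\}$ if $b=-$.

The *shortlist mechanism* is
$$
Q_y=Q_\circ\quad(y\notin S),\qquad dQ_y=Z(y)\,dQ_\circ\quad(y\in S).
\tag{5}
$$
For $j\in S$, define the score $T(j)=(Z(j)-m_b)/J_S$.

**Proposition 1.** The mechanism (5) is $\epsilon$-local label DP. Its scores are bounded, and for $j\in S$,
$$
\mathbb E[T(j)\mid Y]=\mathbf 1(Y=j),\qquad \mathbb E[T(j)^2\mid Y]\le\frac{1+\omega\mathbf 1(Y\in S)}{J_S}.
\tag{6}
$$

*Proof.* Since $\mathbb E_\circ Z(y)=1$, each $Q_y$ is a probability law. All densities $dQ_y/dQ_\circ$ lie in $\{1,\omega\}$ when $b=+$, and in $\{1/\omega,1\}$ when $b=-$. This proves privacy.

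By the equality cases of (4), the variance of $Z(j)$ given $b$ under $Q_\circ$ is $J_S+\lambda(m_b-1)$, whose average over $b$ is $J_S$. Hence $\mathbb E_\circ[Z(j)T(j)]=1$ and $\mathbb E_\circ T(j)^2=1/J_S$. Also $\mathbb E_\circ T(j)=0$, and conditional independence gives $\mathbb E_\circ[Z(y)T(j)]=0$ for $y\in S\setminus\{j\}$. The second moment bound follows from $Z(y)\le\omega$. ∎

In setting (C), we use the score $T(j)=\big(\frac{dP_1}{dP_0}(Z(j))-1\big)/J_C$. The same calculation gives (6) with $J_C$ in place of $J_S$ and $\{j\}$ in place of $S$.

### 4.2 Local Estimates

By (6), a shortlist should have small probability and still contain a nearly best class. We now construct such shortlists.

Fix a finite set of *centers* in the cube, with $O(1)$ centers in each ball of radius $2r$. Each center $t$ has a designated window $w_t$. For a window $w$ and a group of $n$ samples, put
$$
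\theta_j=\int w\eta_j,\qquad \hat\theta_j=\frac1n\sum_i\frac{w(X_i)}{f(X_i)}T_i(j).
\tag{7}
$$
In setting (C), we use all samples and set $S_t=[K]$. In setting (S), we use two stages.

**First stage.** Let $n_1=\lceil\tau N\rceil$, $\sigma_1=(n_1h^d)^{-1/2}$ and $B=\lceil1/\sigma_1\rceil$. Draw a uniformly random map $g:[K]\to[B]$ from classes to buckets. Two groups of $n_1$ samples release $g(Y_i)$ through the mechanism of [1]. For each center $t$, we apply (7) to the buckets as follows.

1. Using the first group and the window $w_t$, sort the buckets by decreasing estimate.
2. Using the second group and the uniform window on the part of the cube within distance $r$ of $t$, estimate the bucket probabilities.
3. Take the shortest prefix of the sorted list whose estimated probability is at least $2\tau$, and let $S_t$ be the set of classes in these buckets. If there is no such prefix, or if this set is empty, put $S_t=\{1\}$.

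**Second stage.** Each remaining sample, with feature $x$, uses (5) with the shortlist $S(x)=\bigcup_{\|t-x\|\le r}S_t$. These samples define $\hat\theta_j$ for every $j\in S_t$ and every window at $t$.

In both settings, let $\hat\jmath(t)$ maximize $\hat\theta_j$ over $S_t$ for the window $w_t$. Ties are always broken by the smallest index.

**Lemma 2.** Under Assumption 1, the following statements hold uniformly over $\eta\in\mathcal H$, centers $t$, and windows $w$ at $t$.

(i) For $w=w_t$, we have $\mathbb E[\max_j\theta_j-\max_{j\in S_t}\theta_j]=o(\alpha)$.

(ii) Given the first stage, $\mathbb E|\hat\theta_j-\theta_j|=O(\sigma)$ for every $j\in S_t$.

(iii) For a nonrandom nonempty $H\subseteq[K]$, let $D_H=\max_{j\in H\cap S_t}|\hat\theta_j-\theta_j|$, with an empty maximum equal to zero. If $\eta^*(t)\le\tau$, then $\mathbb E(D_H-\nu(w,|H|))_+=o(\alpha)$, uniformly in $H$.

(iv) For $w=w_t$,
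$$
\mathbb E\big[\max_j\theta_j-\theta_{\hat\jmath(t)}\big]\le\nu(w_t,K)\,\mathbf 1(\eta^*(t)\le\tau)+o(\alpha).
$$

The proof is in Appendix A.

## 5 Exact Limits

### 5.1 A Lower Bound for Identifying One Class

Exact constants require a success probability that tends to zero below the threshold. The next lemma provides this.

**Lemma 3.** Fix $\delta\in(0,1)$ and a protocol in one of the three settings. To every measurable $\phi:[0,1]^d\to[0,1]$, one can assign a set $W(\phi)$ of $\lceil K/\ln K\rceil$ labels with the following property.

Let $V$ be uniform on a set $W\subseteq W(\phi)$, and let
$$
\eta(x)=(1-\phi(x))\eta^0(x)+\phi(x)e_V,
\tag{8}
$$
in which the probability vectors $\eta^0(x)$ do not depend on $V$. Suppose that $|W|\to\infty$, $\sup\phi\to0$, $\sup_x\|\eta^0(x)-\mathbf u\|_1\to0$, and
$$
NJ\int\phi^2f\le2(1-\delta)\ln|W|.
\tag{9}
$$
Then every estimator satisfies $\mathrm P(\hat V=V)\to0$. The convergence is uniform over protocols, estimators and instances that satisfy the hypotheses uniformly.

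*Proof.* Consider the step at which sample $i$ is queried, and condition on the features, the seed and the earlier reports. Write $\phi_i=\phi(X_i)$, $Q^0=\sum_j\eta_j^0(X_i)Q_j$ and $r_j=dQ_j/dQ^0$. Since $\sum_j\eta_j^0r_j=1$, privacy places all $r_j(z)$ in $[\ell,\omega\ell]$, with $\ell=\min_jr_j(z)\in[1/\omega,1]$.

We will choose a probability vector $\pi$ that does not depend on $V$, and put
$$
\bar r=\sum_j\pi_jr_j,\qquad I_i(v)=\int(r_v-\bar r)^2dQ^0.
$$
We use the fact that a variable with values in $[p,q]$ and mean $m$ has variance at most $(m-p)(q-m)$.

*Setting (S).* Let $\pi$ maximize
$$
G(\pi)=\int\Big(\sum_j\pi_jr_j^2-\bar r^2\Big)dQ^0.
$$
Taking the maximizer of least norm makes this choice measurable. The derivative of $G$ in the direction $e_v-\pi$ equals $I_i(v)-G(\pi)$, and it is nonpositive. Therefore, by Lemma 1 and $\int\bar r\,dQ^0=1$,
$$
I_i(v)\le G(\pi)\le\int(\bar r-\ell)(\omega\ell-\bar r)\,dQ^0\le J_S\qquad\text{for every }v.
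$$
In this setting, put $\chi_i(v,x)=J_S$ and choose $W(\phi)$ arbitrarily.

*Settings (O) and (C).* Take $\pi=\mathbf u$ and $\bar Q=K^{-1}\sum_jQ_j$. Let $\chi_i(v,x)=\chi^2(Q_v\Vert\bar Q)$ for the mechanism that sample $i$ uses at feature $x$. Since $|\bar r-1|\le\omega\|\eta^0-\mathbf u\|_1$, we have $I_i(v)=(1+o(1))\chi_i(v,X_i)$.

At each output, the ratios $dQ_v/d\bar Q$ have average $1$ and lie in an interval $[\ell',\omega\ell']$. Hence
$$
\frac1K\sum_v\chi_i(v,x)\le\max_{\ell'}(1-\ell')(\omega\ell'-1)=J_O.
$$
In (C), write $R_j=\frac{dP_1}{dP_0}(Z(j))$. The law of large numbers and bounded convergence give
$$
\chi_i(v,x)=\mathbb E_{P_0^{\otimes K}}\Big[\frac{R_v^2}{K^{-1}\sum_jR_j}\Big]-1=J_C+o(1).
$$
In both settings, let $W(\phi)$ consist of the labels with the smallest values of $\sum_i\mathbb E[\phi_i^2\chi_i(v,X_i)]$. Each of these values is at most $(1-1/\ln K)^{-1}$ times the average over all labels. This set does not depend on $\eta^0$.

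*Conclusion.* In every setting, we now have bounded nonrandom functions $\chi_i$ such that, for $v\in W$,
$$
I_i(v)\le(1+o(1))\chi_i(v,X_i),\qquad \sum_i\mathbb E[\phi_i^2\chi_i(v,X_i)]\le(1+o(1))NJ\int\phi^2f.
\tag{10}
$$

Let $\mathrm P_v$ be the law of the observations given $V=v$. Under $\mathrm P_v$, the report has conditional density $1+\phi_i(r_v-1)$ with respect to $Q^0$. Define $\bar{\mathrm P}$ by using $1+\phi_i(\bar r-1)$ instead, and let $\Lambda_v=\ln(d\mathrm P_v/d\bar{\mathrm P})$.

The increment of $\Lambda_v$ at sample $i$ is $O(\phi_i)$. By the expansion $(1+s)\ln(1+s)=s+s^2/2+O(|s|^3)$, its conditional mean under $\mathrm P_v$ is $\frac12\phi_i^2I_i(v)+O(\phi_i^3)$. The martingale part of $\Lambda_v$ has variance $O(N\int\phi^2f)=O(\ln|W|)$. The independent sum $\sum_i\phi_i^2\chi_i(v,X_i)$ also has variance $O(\ln|W|)$, and $\mathbb E\sum_i\phi_i^3=o(\ln|W|)$. By (9), (10), and the inequalities of Chebyshev and Markov,
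$$
\mathrm P_v\big(\Lambda_v>(1-\delta/2)\ln|W|\big)=o(1).
$$
Consequently,
$$
\mathrm P(\hat V=V)\le o(1)+\frac{|W|^{1-\delta/2}}{|W|}\sum_{v\in W}\bar{\mathrm P}(\hat V=v)\le o(1)+|W|^{-\delta/2}.\qquad∎
$$

### 5.2 The Critical Gap

Let $M=K\wedge(1/\alpha)$, which tends to infinity, and define
$$
\gamma^*(x)=a(x)\max\left\{1,\ 2^{1-2\kappa}\Big(\frac{\ln M}{\ln K}\Big)^\kappa\right\}.
$$

**Theorem 1.** Under Assumption 1, in each of the settings (C), (O) and (S), for every fixed $x_0\in(0,1)^d$ and $\delta\in(0,1)$,
$$
\mathcal P_N\big(x_0,(1+\delta)\gamma^*(x_0)\big)\to1,\qquad \mathcal P_N\big(x_0,(1-\delta)\gamma^*(x_0)\big)\to0.
$$

*Proof.* We omit the argument $x_0$. Then $\gamma^*=a\vee a'$, in which $a'$ solves $NJf(x_0)\int\psi_{a',2L}^2=2\ln M$. Note that $\gamma^*$ is of order $\alpha$.

*Lower bound.* If $\gamma^*=a$, use (8) with $\eta^0=\mathbf u$, $\phi(x)=(1-\delta)\psi_{a,L}(x-x_0)$ and $W=W(\phi)$. Then $\eta\in\mathcal H$, the Bayes class at $x_0$ is $V$, and the gap is $(1-\delta)a$. By continuity of $f$, the left side of (9) is $(2+o(1))(1-\delta)^2\ln K$. Since $\ln|W|\sim\ln K$, Lemma 3 applies.

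If $\gamma^*=a'$, put $\phi(x)=(1-\delta)\psi_{a',2L}(x-x_0)$ and $s(x)=(\phi(x_0)-\phi(x))/2$. Choose $W\subseteq W(\phi)$ of size $\lfloor M/\ln M\rfloor$, and set
$$
\eta=(1-|W|s-\phi)\,\mathbf u+s\sum_{j\in W}e_j+\phi\,e_V.
$$
Since $|W|s+\phi=O(M\alpha/\ln M+\alpha)=o(1)$, this is a probability vector of the form (8), with $\|\eta^0-\mathbf u\|_1=o(1)$.

Both $s$ and $s+\phi=(\phi(x_0)+\phi)/2$ have Hölder constant $(1-\delta)L$. Each coordinate of the uniform term has Hölder constant $O(|W|/K)=o(1)$. Thus $\eta\in\mathcal H$ for large $N$. At $x_0$, the Bayes class is $V$ and the gap is $(1-\delta)a'$. Since $\ln|W|\sim\ln M$, condition (9) holds and Lemma 3 applies again.

*Upper bound.* Use the single center $x_0$ and two windows centered there, $w^{(1)}=w_{\gamma^*,L}$ and $w^{(2)}=w_{\gamma^*,2L}$. The second is the designated window. Retain the classes $j\in S_{x_0}$ with
$$\hat\theta_j^{(1)}\ge(2\kappa+\delta/2)\gamma^*,$$
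and predict the retained class with the largest $\hat\theta_j^{(2)}$. If no class is retained, predict arbitrarily.

Let $j^*=c^*(x_0)$. By (2), the biases of the two windows are at most $(1-2\kappa)\gamma^*$ and $(1-2\kappa)\gamma^*/2$. A gap of $(1+\delta)\gamma^*$ therefore gives
$$
\theta_{j^*}^{(1)}\ge(2\kappa+\delta)\gamma^*,\qquad \theta_{j^*}^{(2)}-\theta_j^{(2)}\ge(2\kappa+\delta)\gamma^*\quad(j\ne j^*).
\tag{11}
$$
By (3), both $\nu(w^{(1)},K)$ and $\nu(w^{(2)},M)$ are at most $2\kappa\gamma^*$.

Each of the following conclusions holds with probability tending to one, uniformly in $\eta$, by Markov's inequality. Lemma 2(i) and (11) give $j^*\in S_{x_0}$. By Lemma 2(ii), both estimates for $j^*$ have error less than $\delta\gamma^*/4$, so $j^*$ is retained.

If $\eta^*(x_0)>\tau$, then Lemma 2(iv) and (11) give $\hat\jmath(x_0)=j^*$, so the prediction is $j^*$.

If $\eta^*(x_0)\le\tau$, apply Lemma 2(iii) to $w^{(1)}$ and $[K]$. It shows that all retained classes lie in the nonrandom set $H=\{j:\theta_j^{(1)}\ge\delta\gamma^*/4\}$. Since $\sum_j\theta_j^{(1)}=1$, we have $\ln|H|\le\ln M+O(1)$. Now apply Lemma 2(iii) to $w^{(2)}$ and $H$. Every retained $j\ne j^*$ satisfies
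$$
\hat\theta_j^{(2)}\le\theta_j^{(2)}+(2\kappa+\delta/2)\gamma^*\le\theta_{j^*}^{(2)}-\delta\gamma^*/2<\hat\theta_{j^*}^{(2)}.
$$
The prediction is again $j^*$. ∎

The two terms in $\gamma^*$ correspond to two obstacles. The best class can be hidden among almost $K$ flat competitors. It can also be hidden among competitors that dip at $x_0$, which doubles the effective Hölder constant. Each dipping competitor needs probability of order $\alpha$ near $x_0$, so there is room for only about $M$ of them. For $K=N^{p+o(1)}$ with $p>0$, this gives
$$
\frac{\gamma^*(x)}{a(x)}\to\begin{cases}2^{1-2\kappa},&p\le\kappa,\\ 2^{1-2\kappa}(\kappa/p)^\kappa,&\kappa\le p\le2^{d/\beta}\kappa,\\ 1,&p\ge2^{d/\beta}\kappa.\end{cases}
$$
For Lipschitz functions on an interval, the transitions occur at $K=N^{1/3}$ and $K=N^{2/3}$.

Theorem 1 also limits the rescaled error $\Delta_\epsilon$ of [1], because a wrong prediction there forces $2\Delta_\epsilon(x_0)$ to be at least the gap. For any model fitted to those reports, including a neural network, some $\eta\in\mathcal H$ makes $2\Delta_\epsilon(x_0)\ge(1-\delta)\gamma^*(x_0)$ with probability tending to one.

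### 5.3 The Minimax Excess Risk

By Theorem 1, the worst-case expected loss at a single interior point $x$ is at least $(1-o(1))\gamma^*(x)$. The next theorem shows that the dipping competitors do not affect the integrated risk.

**Theorem 2.** Under Assumption 1, in each of the settings (C), (O) and (S),
$$
\mathcal R_N=(1+o(1))\int af=(1+o(1))\left(\frac{(\beta+d)(2\beta+d)L^{d/\beta}\ln K}{\beta^2v_dNJ}\right)^\kappa\int f^{1-\kappa}.
$$

*Proof.* Fix a small $\rho>0$, and take the points of $\rho h\mathbb Z^d\cap[0,1]^d$ as centers. Let $t(x)$ be $x$ rounded down to this grid, so that $\|x-t(x)\|\le\sqrt d\rho h\le r$.

*Lower bound.* Fix a protocol, a learner and $\delta\in(0,1)$. For each center, put $\phi_t(x)=(1-\delta)\psi_{a(t),L}(x-t)$. Each support meets at most $R$ others, where $R$ depends on $\rho$ but not on $N$.

Draw $(V_t)_t$ uniformly among the assignments with $V_t\in W(\phi_t)$ in which intersecting supports receive different labels. For large $N$, such assignments exist by greedy coloring. Set
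$$
\eta=\Big(1-\sum_t\phi_t\Big)\mathbf u+\sum_t\phi_te_{V_t}.
$$
The cones carrying a given label are nonnegative and have disjoint supports. Their sum equals their maximum, so it has Hölder constant $(1-\delta)L$. The uniform term adds $O(R/K)$ to this constant, and $\sum_t\phi_t=O(R\alpha)$. Hence $\eta\in\mathcal H$ for large $N$.

Given the other labels, $V_t$ is uniform on $W(\phi_t)$ with at most $R$ labels removed. The model then has the form (8), with $\|\eta^0-\mathbf u\|_1=O(R\alpha)$, and (9) holds by uniform continuity of $f$. Lemma 3 gives $\mathrm P(c(x)=V_t)=o(1)$, uniformly in $x$ and $t$. Averaging over the assignment,
$$
\begin{aligned}
\mathbb E[\eta^*(x)-\eta_{c(x)}(x)]&=\max_t\phi_t(x)-\sum_t\phi_t(x)\,\mathrm P(c(x)=V_t)\\
&\ge(1-\delta)a(x)-L(\sqrt d\rho)^\beta\alpha-o(\alpha).
\end{aligned}
$$
Integrate against $f$, divide by $\alpha$, let $N\to\infty$, and then let $\delta,\rho\to0$.

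*Upper bound.* Divide $[0,1]^d$ into a fixed number of equal cubes $\Gamma$. Put $a_\Gamma=\sup_\Gamma a$ and $k_\Gamma=w_{a_\Gamma,L}$. For a center $t\in\Gamma$, let $w_t$ be $k_\Gamma(\cdot-t)$, restricted to $[0,1]^d$ and renormalized. Denote by $\Gamma_q$ the set of points of $\Gamma$ at distance at least $q$ from its boundary.

For each $\Gamma$, draw one shift $U_\Gamma$ with density $k_\Gamma$, independently of the data. Define
$$
c(x)=\begin{cases}\hat\jmath(t(x+U_\Gamma)),&x\in\Gamma_{3r},\\ \hat\jmath(t(x)),&x\in\Gamma\setminus\Gamma_{3r}.\end{cases}
$$
On $\Gamma\setminus\Gamma_{3r}$, the expected loss is $O(\alpha)$ by Hölder continuity and Lemma 2(iv). These strips have volume $O(h)$, so they contribute $o(\alpha)$.

Now fix $\Gamma$, and write $\overline F=k_\Gamma*F$ for a function $F$. For $z\in\Gamma_{2r}$, the window at $t(z)$ is not truncated, so $\theta_j=\overline{\eta_j}(t(z))$. This differs from $\overline{\eta_j}(z)$ by at most $L(\sqrt d\rho)^\beta\alpha$. By (2) and (3),
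$$
\max_j\overline{\eta_j}(z)\ge\eta^*(z)-(1-2\kappa)a_\Gamma,\qquad \nu(w_{t(z)},K)\le2\kappa a_\Gamma.
$$
Lemma 2(iv) therefore gives
$$
\mathbb E\,\overline{\eta_{\hat\jmath(t(z))}}(z)\ge\eta^*(z)-a_\Gamma-2L(\sqrt d\rho)^\beta\alpha-o(\alpha).
\tag{12}
$$
Here the smoothing is applied to the single class $\hat\jmath(t(z))$.

Next, average over the shift and substitute $z=x+U_\Gamma$. The loss is nonnegative and $k_\Gamma$ is symmetric, so
$$
\mathbb E\int_{\Gamma_{3r}}\big(\eta^*(x)-\eta_{c(x)}(x)\big)dx\le\int_{\Gamma_{2r}}\Big(\overline{\eta^*}(z)-\mathbb E\,\overline{\eta_{\hat\jmath(t(z))}}(z)\Big)dz.
\tag{13}
$$

It remains to replace $\overline{\eta^*}$ by $\eta^*$. For $\|u\|\le r$, put $F_u(z)=\eta^*(z+u)-\eta^*(z)$, which is $O(\alpha)$. Then
$$\eta^*(z+u)+\eta^*(z-u)-2\eta^*(z)=F_u(z)-F_u(z-u).$$
The integral of the right side over $\Gamma_{2r}$ is $O(\alpha h)$, since $\Gamma_{2r}$ and its translate differ in volume $O(h)$. Averaging over $u$ with density $k_\Gamma$ gives $\int_{\Gamma_{2r}}(\overline{\eta^*}-\eta^*)=o(\alpha)$.

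Together with (12) and (13), this bounds the excess risk by
$$
\sum_\Gamma|\Gamma|\,\sup_\Gamma f\cdot\big(a_\Gamma+2L(\sqrt d\rho)^\beta\alpha\big)+o(\alpha).
$$
Divide by $\alpha$, let $N\to\infty$, and then let $\rho$ and the side of the cubes tend to zero. Since $a/\alpha$ and $f$ are fixed continuous functions, the result follows. ∎

The random shift explains the difference between the two theorems. A pointwise analysis pays a smoothing bias for the Bayes class and another for the selected class. After the shift, the selected class is evaluated by exactly the smoothed probability that was estimated, so the second bias disappears.

## 6 Numerical Comparison

In both theorems, the mechanism enters only through $NJ$. A ratio of values of $J$ is therefore an asymptotic ratio of required sample sizes. Table 1 evaluates the formulas of Section 3.1.

**Table 1.** Values of $J$. These are evaluations of the formulas, not simulations.

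| $\epsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Laplace reports [4] | 0.0582 | 0.222 | 0.857 | 3.93 |
| Vector approximation reports [1] | 0.0628 | 0.255 | 1.086 | 5.52 |
| Best one-shot protocol | 0.0638 | 0.272 | 1.381 | 13.15 |
| Best sequential protocol | 0.0679 | 0.345 | 2.689 | 40.17 |
| Ratio of the sequential value to that of [1] | 1.08 | 1.35 | 2.48 | 7.27 |

The best one-shot protocol improves on the reports of [1] by the factor $\cosh^2(\epsilon/4)$. The additional factor $J_S/J_O$ is $\cosh^2(\epsilon/2)$ for $\omega\le3$, and $4(\sqrt{1+\omega}-1)/(\sqrt{1+\omega}+1)$ for $\omega\ge3$. It exceeds $1$ for every $\epsilon>0$ and tends to $4$ as $\epsilon\to\infty$. Thus the mechanism of [1] is nearly optimal among sequential protocols for small $\epsilon$, while its loss in sample size is unbounded as $\epsilon$ grows.

## 7 Conclusion

We have determined the critical gap and the minimax excess risk for Hölder classification with many classes under local label DP. The results cover every learner that uses the reports of vector approximation, every one-shot protocol without a common seed, and every sequential protocol. At leading order, asymmetric flipping is the best one-shot improvement, and one short preliminary stage captures the full benefit of sequential interaction.

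**Limitations:** Firstly, the results are asymptotic for fixed $\epsilon$. Our error terms decay slowly with $K$, so Table 1 is not a prediction for small label sets. Secondly, we assume $\beta\le1$, impose no margin condition in Theorem 2, and let the learner know $f$, $\beta$ and $L$. Finally, one-shot protocols with a common seed lie between (O) and (S), and we do not determine their constant. Protocols that query the same label repeatedly are not covered.

## Appendix A. Estimation Error: Proof of Lemma 2

We use Bernstein's inequality in the following form [18, Chapter 2]. Let $\xi$ be a sum of independent centered variables, each bounded in absolute value by $b_0$, with total variance at most $v$. Then
$$
\mathrm P\big(|\xi|>\sqrt{2vs}+b_0s\big)\le2e^{-s}\qquad(s>0).
\tag{14}
$$

### A.1 The First Stage

Part (i) is trivial in (C), so consider (S). Let $\mu^t$ be the average of $\eta$ under the uniform window at $t$, and let $\mu^t_l$ be the mass that it gives to bucket $l$. Note that $\sigma_1\le\alpha\tau^{3/2}$ and $\tau^2\ge\sqrt\alpha\ge\sqrt{\sigma_1}$.

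Let $\mathcal F$ be the event that the estimated probability of some prefix has error greater than $\tau$. Condition on $g$ and the first group, which fixes the $B$ prefixes. Given $(X_i,Y_i)$, the bucket scores are independent and bounded, and their sum over a prefix has mean $0$ or $1$. This sum has absolute value $O(B)$ and second moment $O(B)$. Thus (14) applies to each prefix estimate with $v$ and $b_0$ both $O(B\sigma_1^2)=O(\sigma_1)$. A union bound gives
$$
\mathrm P(\mathcal F)\le2B\exp\big(-\tau^2/(C\sigma_1)\big)=O(\sigma_1).
$$
Outside $\mathcal F$, the required prefix exists for large $N$, and
$$
\tau\le\mu^t(S_t)\le3\tau+\max_l\mu^t_l.
\tag{15}
$$

Two distinct classes share a bucket with probability $1/B$. Hence
$$
\mathbb E\sum_l(\mu_l^t)^2\le\max_j\mu^t(\{j\})+1/B\le\eta^*(t)+O(\alpha).
$$
With (15), this yields
$$
\mathbb E\,\mu^t(S_t)=O(\sqrt\tau)\qquad\text{if }\eta^*(t)\le2\tau.
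\tag{16}
$$

Now use the window $w_t$. Let $\xi_j$ be the absolute difference between $\theta_j$ and the first group's estimate for bucket $g(j)$. The other classes in that bucket contribute at most $1/B$ in expectation, and the estimate has standard deviation $O(\sigma_1)$ given $g$. Thus $\mathbb E\xi_j=O(\sigma_1)$.

Let $j^*$ maximize $\theta_j$. Outside $\mathcal F$, if $j^*\notin S_t$, the sorting rule gives $\theta_{j^*}-\theta_j\le\xi_{j^*}+\xi_j$ for every $j\in S_t$. By (15),
$$\min_{j\in S_t}\xi_j\le\tau^{-1}\sum_j\mu^t(\{j\})\,\xi_j.$$
The expectation in (i) is therefore at most $O(\sigma_1/\tau)+\mathrm P(\mathcal F)=O(\alpha\sqrt\tau)$. This proves (i).

### A.2 The Final Estimates

In (S), condition on the first stage. The number of remaining samples is $n=(1-o(1))N$. By (6) and uniform continuity of $f$, each $\hat\theta_j$ with $j\in S_t$ is unbiased and has variance at most
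$$
v=\frac{1+o(1)}{NJf(t)}\int w^2+C\sigma^2\zeta,\qquad \zeta=1\wedge\sum_{\|t'-t\|\le2r}\mu^{t'}(S_{t'}).
\tag{17}
$$
To obtain the second term, we use $w\le C_2h^{-d}$ and bound the probability of $S(x)$ by the sum of the probabilities of the sets $S_{t'}$ with $\|t'-x\|\le r$. In (C), the same variance bound holds with $\zeta=1\wedge(\eta^*(t)+C\alpha)$. In both settings $v=O(\sigma^2)$, which proves (ii).

Each term of (7), including the factor $1/n$, is $O(\sigma^2)$. Apply (14) with $\ln|H|+s$ in place of $s$, take a union bound, and integrate over $s$. Since $\sigma^2\ln K=\alpha^2$, we obtain
$$
D_H\le\nu(w,|H|)+C\sigma\sqrt{\zeta\ln|H|}+\xi_H,\qquad(\mathbb E\xi_H^2)^{1/2}=o(\alpha).
\tag{18}
$$

Suppose that $\eta^*(t)\le\tau$. In (S), the sum in (17) has $O(1)$ terms, and each has $\eta^*(t')\le\tau+O(\alpha)\le2\tau$. Thus $\mathbb E\zeta=o(1)$ by (16). In (C), $\zeta=o(1)$ directly. Now (18) and Jensen's inequality prove (iii).

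For (iv), write $\hat\jmath=\hat\jmath(t)$, and let $j^\circ$ maximize $\theta_j$ over $S_t$. Then
$$
\max_j\theta_j-\theta_{\hat\jmath}\le\big(\max_j\theta_j-\theta_{j^\circ}\big)+|\hat\theta_{j^\circ}-\theta_{j^\circ}|+|\hat\theta_{\hat\jmath}-\theta_{\hat\jmath}|.
\tag{19}
$$
The first two terms have expectation $o(\alpha)$ by (i) and (ii). The last is at most $D_{[K]}$. If $\eta^*(t)\le\tau$, the claim follows from (iii).

Finally, suppose that $\eta^*(t)>\tau$, so that $\max_j\theta_j\ge\tau/2$ for large $N$. Put $H=\{j:\theta_j\ge\tau/4\}$, which has at most $4/\tau$ elements. By (18) and $\sigma\le\alpha\tau^2$,
$$
\mathbb ED_H=o(\alpha),\qquad(\mathbb ED_{[K]}^2)^{1/2}=O(\alpha).
$$
In particular, the left side of (19) has expectation $O(\alpha)$. Markov's inequality gives $\mathrm P(\hat\jmath\notin H)=O(\alpha/\tau)=o(1)$. The last term of (19) is at most $D_H+D_{[K]}\mathbf 1(\hat\jmath\notin H)$, whose expectation is $o(\alpha)$ by the Cauchy–Schwarz inequality. This proves (iv). ∎
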